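\documentclass[preprint,aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iin}{I_{\rm in}}

\begin{document}

\title{Depth of information transfer in wide random layered networks with weak noise: a second transition beyond the edge of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population of $N$ noisy units encodes a stimulus and drives a chain of layers of $M$ units through independent gaussian weights. We determine how many layers the information about the stimulus can cross. The weights are known to the observer, the mean input patterns are gaussian, the input noise is fixed, the gain keeps the mean square activity constant, and $N,M\to\infty$ at a fixed ratio before any other limit. The transfer function is Lipschitz, piecewise regular and of non zero mean slope. We find an explicit constant $t_c$ such that, as the noise variance $\epsilon$ in the layers vanishes, the information per unit stays bounded away from zero up to depth $t\ln(1/\epsilon)$ if $t<t_c$, and decays exponentially beyond that depth if $t>t_c$. For threshold-linear units and $M\le N$ there are two transitions in the mean square gain $\chi$. The first is the edge of chaos, $\chi=1$. For $1<\chi<e$ the network is chaotic, yet the depth still diverges as $\epsilon\to0$, with the same constant as in an ordered network of a dual gain $\chi^*<1$. For $\chi>e$, that is when fewer than about $8.3\%$ of the units are active, the information decays exponentially with depth, uniformly over all positive noise levels. The same depth applies to exponentially many random discrete stimuli and to the Fisher information about an angle.
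\end{abstract}

\maketitle

\section{Introduction}

Sensory and motor signals pass through several populations of neurons before they are used. At each stage they are mixed by synapses, corrupted by noise and thresholded. Del Prete and Treves \cite{DT} studied one such stage, in which $N$ units respond to a stimulus with gaussian noise and drive $M$ threshold-linear units through random weights. With the replica method they evaluated the information that the output carries about the \emph{stimulus}, as distinct from the information about the activity of the input units. They found that the loss is governed by the threshold and by the noise levels, and hardly at all by whether the stimulus is discrete or continuous.

Here that stage is repeated $L$ times. How many layers can the information cross? Can this number be made arbitrarily large by making the units more reliable, or does the threshold alone set a limit? Is the answer the same for discrete and continuous stimuli?

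The usual answer comes from the mean field theory of the correlation between two responses \cite{Poole,Schoenholz}, and it depends on the mean square gain $\chi$ of a layer. For $\chi<1$ small differences shrink, and they disappear under a noise of variance $\epsilon$ after about $\ln(1/\epsilon)/\ln(1/\chi)$ layers. For $\chi>1$ the network is chaotic and amplifies the input noise. After a number of layers that stays bounded as $\epsilon\to0$, two responses to the same stimulus are then barely more correlated than two responses to different stimuli. This suggests that chaos quickly erases the stimulus. Correlations, however, do not bound the information.

We determine the depth for the information itself. We take gaussian input patterns, a fixed input noise, and independent gaussian weights that are known to the observer and scaled to keep the mean square activity constant. The widths tend to infinity first, at a fixed ratio. For a class of Lipschitz transfer functions specified in Sec.~\ref{sec:model}, Theorem~\ref{main} shows that the depth is $t_c\ln(1/\epsilon)$ to leading order as $\epsilon\to0$, and gives $t_c$ for every ratio $M/N$.

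For threshold-linear units with $M\le N$, the divergence of the depth does not stop at the edge of chaos. It persists for $1<\chi<e$ and ends at a second transition, $\chi=e$, where about $8.3\%$ of the units are active. In sparser networks the depth is bounded, however small the positive noise.

Our starting point is the replica symmetric formula for a fixed number of layers, proved by Chen and Xia \cite{CX}. We recast it as a principle of least action, in which depth plays the role of time, and solve that problem for large depth and weak noise. The information about the stimulus is a bounded difference between two actions of order $\ln(1/\epsilon)$. Their leading terms cancel, so the proof has to follow the optimal paths themselves.

\section{The model}\label{sec:model}

A stimulus is represented by a pattern $\mu\in\mathbb R^N$. On a single trial the input units fire at rates
\begin{equation}
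\eta=\sqrt{1-\sigma^2}\,\mu+\sigma z,\qquad 0<\sigma<1,
\label{input}
\end{equation}
where $\mu$ and $z$ are independent standard gaussian vectors. Other sets of stimuli are considered in Sec.~\ref{sec:results}. Starting from $\xi^0=\eta$, the currents and rates in layer $\ell\ge1$ are
\begin{equation}
h^\ell=\sqrt{1-\epsilon}\,J^\ell\xi^{\ell-1}+\sqrt\epsilon\,\delta^\ell,
\qquad \xi^\ell_i=\phi(h^\ell_i),\qquad i=1,\dots,M.
\label{layers}
\end{equation}
The weights are independent centered gaussians, of variance $1/N$ in $J^1$ and $1/M$ in the later layers. The $\delta^\ell$ are independent standard gaussian vectors. Unless stated otherwise $0<\epsilon<1$, and we write
\[
n=\ln(1/\epsilon).
\]

Below, $U,Z,Z'$ denote independent standard gaussian variables or vectors. We make three assumptions on the transfer function.
\begin{itemize}
\item[(H1)] $\phi$ is Lipschitz, $\E\phi(Z)^2=1$ and $\E\phi'(Z)\ne0$.
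\item[(H2)] The real line splits into finitely many intervals. In the interior of each, $\phi$ is either constant or continuously differentiable with $\phi'\neq0$.
\item[(H3)] $\ln|\phi'(Z)|$ is integrable on the event $\phi'(Z)\neq0$.
\end{itemize}
The normalization in (H1) keeps the mean square activity constant across layers. The main example is the threshold-linear function $\phi(h)=g[h-b]^+$ of \cite{DT}, with $g$ fixed by (H1). Its saturating version and the usual sigmoids are also covered.

All informations are measured in nats, conditioned on the weights and averaged over them. We let $N,M\to\infty$ with $N/M\to\nu\in(0,\infty)$, at fixed $L$ and $\epsilon$, and set
\begin{equation}
\underline I_L=\liminf\frac1N I(\mu;\xi^L),\qquad
\overline I_L=\limsup\frac1N I(\mu;\xi^L).
\end{equation}
Both are nonincreasing in $L$, and at most the input value $\Iin=\frac12\ln(1/\sigma^2)$.

The answer depends on $\phi$ only through the law of its slope. Let
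\[
a=\Pr(\phi'(Z)\ne0),\qquad \chi=\E\phi'(Z)^2 .
\]
For $0<y<a$ define $\beta(y)>0$, $\gamma(y)$ and $\Lambda(y)$ by
\begin{equation}
\E\frac{\beta(y)\phi'(Z)^2}{1+\beta(y)\phi'(Z)^2}=y,\qquad
\gamma(y)=\frac12\ln\frac{y}{\beta(y)},\qquad
\Lambda(y)=\int_0^y\gamma(x)\,dx .
\label{spectrum}
\end{equation}
Since $y/\beta=\E[\phi'^2/(1+\beta\phi'^2)]$, the function $\gamma$ is continuous and decreases strictly from $\gamma(0)=\frac12\ln\chi$ to $\gamma(a)=-\infty$. Hence $\Lambda$ is strictly concave. We show in Sec.~\ref{sec:solution} that
\begin{equation}
\Lambda(a)=\frac a2\Big(\ln a+\E\big[\ln\phi'(Z)^2\,\big|\,\phi'(Z)\ne0\big]-1\Big).
\label{volume}
\end{equation}
Finally let $D=\max\{y\in[0,a]:\Lambda(y)\ge0\}$, and
\begin{equation}
t_c=\begin{cases}
\dfrac1{2|\gamma(D)|}&\text{if }\nu\ge D,\\[2ex]
\dfrac{D-\nu}{2\max_{\nu\le y\le a}\Lambda(y)}&\text{if }\nu<D,
\end{cases}
\label{tc}
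\end{equation}
with $1/0=\infty$ and $1/\infty=0$. Note that $D>0$ exactly when $\chi>1$, and that $t_c>0$ exactly when $\Lambda(a)<0$ or $\nu<a$.

One can read $\gamma$ as the Lyapunov spectrum of the product of the layer Jacobians, in the manner of \cite{Newman}, and $D$ as the Kaplan--Yorke dimension per unit \cite{KY}. The proofs use only the definitions above.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}, and fix $\nu$ and $\sigma$. In the following, $C,c>0$ may depend on $\phi,\nu,\sigma,t$, but not on $\epsilon$ or $L$.
\begin{itemize}
\item[(a)] If $0<t<t_c$, then $\underline I_L\ge c$ for all sufficiently small $\epsilon$ and all $L\le tn$. If in addition $\nu\le D$, then $\underline I_{\lfloor tn\rfloor}\to\Iin$ as $\epsilon\to0$.
\item[(b)] If $t>t_c$, then $\overline I_L\le Ce^{-c(L-tn)}$ for all sufficiently small $\epsilon$ and all $L$.
\item[(c)] If $\Lambda(a)>0$ and $\nu\ge a$, then $\overline I_L\le Ce^{-cL}$ for all $\epsilon\in(0,1)$ and all $L$.
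\item[(d)] If $\Lambda(a)<0$ or $\nu<a$, then the network with $\epsilon=0$ satisfies $\underline I_L\ge c$ for all $L$.
\end{itemize}
\end{theorem}

In particular, the depth constant $t_c$ does not depend on the level of the input noise.

\section{Variational expression for the mutual information}\label{sec:variational}

We use two standard identities for the gaussian channel \cite{GSV,GWSV}. The derivative in $\lambda$ of $I(X;\sqrt\lambda X+Z)$ is half the minimum mean square error in estimating $X$. For scalar $X$, the derivative of this error is minus the mean square of the posterior variance. The next two facts are also known in substance \cite{PW,Lehec}, and we recall their proofs.

\begin{lemma}\label{standard}
{\rm(i)} For square integrable random vectors $X,X'\in\mathbb R^k$,
\[
|I(X;X+Z)-I(X';X'+Z)|\le\big(k\,\E|X-X'|^2\big)^{1/2}.
\]
{\rm(ii)} Let $B$ be a Brownian motion in $\mathbb R^k$, and let $Y$ be obtained from $B_1$ through any channel. Then $\Phi(\tau)=I(B_\tau;Y)$ is nondecreasing and convex on $[0,1)$. Moreover $2\Phi'(\tau)$ is the mean trace of the Fisher information matrix of $Y$ with respect to the value of $B_\tau$.
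\end{lemma}

\begin{proof}
(i) The entropy of $Y_\tau=X+\tau(X'-X)+Z$ has derivative $\E\big[\E[Z|Y_\tau]\cdot(X'-X)\big]$ in $\tau$. Apply the Cauchy--Schwarz inequality.

(ii) We have $\Phi(\tau)=I(B_1;B_\tau)-I(B_1;B_\tau|Y)$, and $B_\tau$ is a gaussian observation of $B_1$ with $\lambda=\tau/(1-\tau)$. Therefore $\Phi'(\tau)=\frac12\E|u_\tau|^2$, where
\[
u_\tau=\E[B_1-B_\tau\,|\,B_\tau,Y]/(1-\tau).
\]
This is the score of $Y$ with respect to $B_\tau$. Given $B_1$ and $Y$ the path is a Brownian bridge, along which $(B_1-B_\tau)/(1-\tau)$ is a martingale. So $u_\tau$ is a martingale in the filtration generated by $Y$ and $B$, and $\E|u_\tau|^2$ is nondecreasing.
\end{proof}

Consider a single unit whose current is known up to a variance $v\in[0,1]$. Its rate is $X_v=\phi(\sqrt{1-v}\,U+\sqrt v\,Z)$, with $U$ known. Define
\begin{equation}
j(v,\lambda)=I(X_v;\sqrt\lambda X_v+Z'\,|\,U),\qquad
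R(v,d)=\sup_{\lambda\ge0}\Big[j(v,\lambda)-\frac{\lambda d}2\Big].
\end{equation}
Thus $R\ge0$, and $R$ is nonincreasing in $d$. If $\alpha_k$ are the coefficients of $\phi$ in the orthonormal Hermite basis, then
\begin{equation}
f(v):=\E\,{\rm Var}(X_v|U)=\sum_{k\ge1}\alpha_k^2\,[1-(1-v)^k],\qquad
\sum_k\alpha_k^2=1,\quad\sum_kk\alpha_k^2=\chi .
\label{hermite}
\end{equation}
The gaussian bound on entropy gives
\begin{equation}
j(v,\lambda)\le\tfrac12\ln(1+\lambda f(v)),\qquad f(v)\le\min(1,\chi v).
\label{jupper}
\end{equation}
Also $j(v,\lambda)=j(1,\lambda)-I(U;\sqrt\lambda X_v+Z')$. By Lemma~\ref{standard}(ii) and (\ref{jupper}), $j$ is therefore concave and nondecreasing in $v$, with slope at most $\lambda\chi/2$.

For a gaussian variable of variance $s$, the analogue of $R$ is
\[
\sup_{\lambda\ge0}\big[\tfrac12\ln(1+\lambda s)-\tfrac12\lambda d\big]=G\big(\ln(s/d)\big),
\]
where $G(u)=\frac12(u-1+e^{-u})$ for $u\ge0$ and $G(u)=0$ for $u\le0$. We shall use the bounds $(u-1)/2\le G(u)\le\min(u_+/2,\,u_+^2/4)$, where $u_+=\max(u,0)$.

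A \emph{path} is a sequence $d_0,\dots,d_L\in(0,1]$. Put $v(d)=\epsilon+(1-\epsilon)d$ and $v_{\ell+1}=v(d_\ell)$, so that
\begin{equation}
d_\ell\le v_{\ell+1}\le d_\ell+\epsilon .
\label{dv}
\end{equation}
For $0<s\le1$ the \emph{action} of the path is
\begin{equation}
\A=\nu\,G\Big(\ln\frac s{d_0}\Big)+\sum_{\ell=1}^LR(v_\ell,d_\ell)+\frac12\ln\frac{v_{L+1}}\epsilon .
\label{action}
\end{equation}
All its terms are nonnegative. Let $S_L(s)$ be its infimum over paths, and set
\begin{equation}
i_L=S_L(1)-S_L(\sigma^2).
\end{equation}

\begin{proposition}\label{least}
We have $\lim M^{-1}I(\mu;h^{L+1})=i_L$. Consequently $0\le i_L\le\nu\Iin$, and
\begin{equation}
i_\ell\le\nu\underline I_L\le\nu\overline I_L\le i_{L-1}\qquad(\ell\ge L\ge1).
\label{sandwich}
\end{equation}
\end{proposition}

\begin{proof}
\emph{The formula of Chen and Xia.} Let $X^0\in\mathbb R^{N_0}$ have i.i.d.\ bounded entries, not almost surely zero, and let $X^\ell=\varphi_\ell(W^\ell X^{\ell-1},A^\ell)\in\mathbb R^{N_\ell}$, componentwise. Here $W^\ell$ has independent centered gaussian entries of variance $1/N_{\ell-1}$, and $A^\ell$ has i.i.d.\ bounded entries. The function $\varphi_\ell$ is bounded and not identically zero, with bounded continuous derivatives up to order $2^\ell$. Assume $N_{\ell-1}/N_\ell\to\nu_\ell\in(0,\infty)$, and let $\rho_\ell=\lim\E|X^\ell|^2/N_\ell$. Theorem~1.1 of \cite{CX} shows that $\I_\ell(\lambda)=\lim N_\ell^{-1}I(X^\ell;\sqrt\lambda X^\ell+Z)$ exists and satisfies
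\begin{equation}
\I_\ell(\lambda)=\inf_{0<d\le\rho_{\ell-1}}\big[\nu_\ell\,\I^*_{\ell-1}(d)+j_\ell(d,\lambda)\big].
\label{CXrec}
\end{equation}
In this formula $F^*(d)=\sup_{\lambda\ge0}[F(\lambda)-\lambda d/2]$, and $j_\ell(d,\lambda)=I(X;\sqrt\lambda X+Z'|U)$ with $X=\varphi_\ell(\sqrt{\rho_{\ell-1}-d}\,U+\sqrt d\,Z,A^\ell_1)$.

To match their notation, let $r_\ell=\lim N_\ell/N_0$. Their free energy is $-r_\ell(\I_\ell+\frac12)$, their $\Psi_\ell$ is $-j_\ell-\frac12$, and their $z_2$ is $r_{\ell-1}(\rho_{\ell-1}-d)/2$. Their optimization over $z_1$ and $y_1$ is a double Legendre transform. It returns $j_\ell$, which by Lemma~\ref{standard} is continuous, concave and nondecreasing in $d$. The endpoint $d=0$ may be omitted because $\I^*_{\ell-1}$ is nonincreasing.

\emph{Removing the bounds.} We need (\ref{CXrec}) for gaussian inputs of mean $\sqrt{1-s}$ and variance $s$, with gaussian $A^\ell$, with $\varphi_\ell(x,A)=\phi(\sqrt{1-\epsilon}\,x+\sqrt\epsilon A)$ for $\ell\le L$, and with $\varphi_{L+1}(x,A)=x$. All $\rho_\ell$ then equal $1$, by the law of large numbers.

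Clip the inputs, the $A^\ell$ and the $\varphi_\ell$ at $\pm p$, and mollify $\varphi_\ell$ on the scale $1/p$. This does not increase the Lipschitz constants. Run both networks with the same random variables. For $X,X'$ independent of $W^\ell$,
\begin{equation}
\E|W^\ell(X-X')|^2=(N_\ell/N_{\ell-1})\,\E|X-X'|^2 .
\label{propagate}
\end{equation}
All currents and rates have fourth moments bounded uniformly in $N$. By induction the two networks differ in layer $\ell$ by a mean square of at most $C_\ell/p^2$ per unit. By Lemma~\ref{standard}(i), $\I_\ell$ exists for the unclipped network and is the locally uniform limit of the clipped $\I_\ell$ as $p\to\infty$.

The same lemma shows that, at fixed $\lambda$, the clipped $j_\ell$ converge and are H\"older of order $1/2$ in $d$, uniformly in $p$. Hence restricting (\ref{CXrec}) to $d\ge\tau$ changes the infimum by $O(\sqrt\tau)$. For $d\ge\tau$ the supremum defining $\I^*_{\ell-1}(d)$ runs over a bounded range, because $\I_{\ell-1}(\lambda)\le\frac12\ln(1+2\lambda)$ for large $p$. Letting $p\to\infty$ and then $\tau\to0$ gives (\ref{CXrec}) for the unclipped network.

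We write $\I_\ell^s$ when the input variance matters. In our case $\I_0^s(\lambda)=\frac12\ln(1+s\lambda)$, $\nu_1=\nu$, the other $\nu_\ell$ equal $1$, and $j_\ell(d,\lambda)=j(v(d),\lambda)$ for $\ell\le L$. Observing $h^{L+1}$ amounts to observing the last, linear, layer with $\lambda=(1-\epsilon)/\epsilon$. For this value $j_{L+1}$ equals
\[
V_0(d):=\tfrac12\ln\big(v(d)/\epsilon\big).
\]

\emph{Passing to paths.} Let $V$ be concave, nondecreasing and Lipschitz on $[0,1]$, and put $V^*(\lambda)=\max_d[V(d)-\lambda d/2]$. Let $F$ be concave and nondecreasing on $[0,\infty)$, with slope at most $1/2$. Then $V(d)=\min_\lambda[V^*(\lambda)+\lambda d/2]$ and $F(\lambda)=\inf_{0<d\le1}[F^*(d)+\lambda d/2]$. Exchanging two infima gives
\begin{equation}
\inf_{0<d\le1}[F^*(d)+V(d)]=\min_{\lambda\ge0}[F(\lambda)+V^*(\lambda)].
\label{dual}
\end{equation}
Using this with $F=j(v(d),\cdot)$, define
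\begin{equation}
V_{k+1}(d)=\inf_{0<d'\le1}[R(v(d),d')+V_k(d')]=\min_{\lambda\ge0}[j(v(d),\lambda)+V_k^*(\lambda)].
\label{bellman}
\end{equation}
If $V_k$ has slope at most $\lambda_0/2$, then $V_k^*$ is constant beyond $\lambda_0$, and the last minimum can be restricted to $\lambda\le\lambda_0$. By induction $V_k$ is concave and nondecreasing, and
\begin{equation}
\text{the slope of $V_k$ is at most }\chi^k/(2\epsilon).
\label{slope}
\end{equation}
Now (\ref{dual}) with $F=\I_\ell$, followed by (\ref{CXrec}) and (\ref{bellman}), gives
\[
\inf_d[\I_\ell^*(d)+V_k(d)]=\inf_d[\nu_\ell\I_{\ell-1}^*(d)+V_{k+1}(d)].
\]
Iterating, we find for input variance $s$ that
\begin{equation}
\lim\frac1MI(\xi^L;h^{L+1})=\inf_d\big[\nu G(\ln(s/d))+V_L(d)\big]=S_L(s).
\label{SL}
\end{equation}
Stopping one step earlier, in a network with one more layer, gives
\begin{equation}
S_{L+1}(s)=\min_{\lambda\ge0}\big[\I_1^s(\lambda)+V_L^*(\lambda)\big].
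\label{first}
\end{equation}

\emph{Conditioning on the stimulus.} We have
\begin{equation}
I(\mu;h^{L+1})=I(\xi^L;h^{L+1})-I(\xi^L;h^{L+1}|\mu).
\label{split}
\end{equation}
The first term corresponds to $s=1$. In the second, rotation invariance of $J^1$ and $z$ lets us replace $\mu$ by $|\mu|N^{-1/2}(1,\dots,1)$. Replacing this by $(1,\dots,1)$ moves the input by $O(1)$ in mean square norm. By (\ref{propagate}) and Lemma~\ref{standard}(i), it changes the information by $O(\sqrt M)$. So the second term corresponds to $s=\sigma^2$. Finally, (\ref{sandwich}) is the data processing inequality.
\end{proof}

The sequence $d_\ell=f(v_\ell)$ has $R(v_\ell,d_\ell)=0$. It is the mean field map of \cite{Poole,Schoenholz}, with $1-d_\ell$ the overlap between two responses. The optimal path departs from it because the last term of (\ref{action}) rewards a small final value.

\section{Replica symmetric solution at large depth}\label{sec:solution}

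\subsection{The cost of one layer}

\begin{lemma}\label{cost}
There are a constant $C$ and a bounded nondecreasing function $\omega\ge0$ on $(0,1]$, with $\omega(0^+)=0$, both depending only on $\phi$, such that for $v,d\in(0,1]$:
\begin{itemize}
\item[(i)] $(f(v)-d)_+^2/C\le R(v,d)\le G(\ln(f(v)/d))$;
\item[(ii)] $R(v,d)\ge\Lambda(y)+\frac y2\ln(v/d)-\omega(v)$ for $0<y\le a$;
\item[(iii)] $R(v,e^{2\gamma(y)}v)\to\Lambda(y)-y\gamma(y)$ as $v\to0$, for $0<y<a$;
\item[(iv)] $R(1,d)\le\frac a2\ln(1/d)+C$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bound in (i) follows from (\ref{jupper}). The two gaussian channel identities give $j(v,\lambda)\ge\lambda f(v)/2-\lambda^2\E\phi(Z)^4/4$. Optimizing over $\lambda$ gives the lower bound.

Let $\psi(\beta)=\frac12\E\ln(1+\beta\phi'(Z)^2)$. We claim that, for $0<y<a$,
\begin{equation}
\Lambda(y)=\min_{\beta>0}\Big[\psi(\beta)-\frac y2\ln\frac{e\beta}y\Big],
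\label{Lambda}
\end{equation}
with the minimum at $\beta(y)$. Indeed, the bracket is convex in $\ln\beta$ and stationary at $\beta(y)$. Its minimum has derivative $\gamma(y)$ in $y$, and tends to $0$ as $y\to0$.

As $y\to a$ we have $\beta=\beta(y)\to\infty$. By (H3) and dominated convergence,
\begin{equation}
\psi(\beta)-\tfrac12\E[\ln(\beta\phi'^2);\,\phi'\ne0]\to0
\label{largebeta}
\end{equation}
and $(a-y)\ln\beta=\E[\ln\beta/(1+\beta\phi'^2);\,\phi'\ne0]\to0$. The last integrand is at most $1+|\ln\phi'^2|$. Inserting these limits in (\ref{Lambda}) proves (\ref{volume}).

Next we compare $j(v,\beta/v)$ with $\psi(\beta)$. As $v\to0$, $(X_v-\phi(U))/\sqrt v\to\phi'(U)Z$ in mean square. By Lemma~\ref{standard}(i),
\begin{equation}
j(v,\beta/v)\to\psi(\beta)\quad\text{uniformly on bounded sets of }\beta .
\label{local}
\end{equation}

For large $\beta$ we need a separate bound. Let $h=\sqrt{1-v}\,U+\sqrt vZ$, let $T$ label the interval of (H2) containing $h$, and let $Y=\sqrt{\beta/v}\,X_v+Z'$. Then $j(v,\beta/v)=I(h;Y|U)\ge I(h;Y|U,T)$. Condition on $U$ and on an interval where $\phi'\ne0$. The entropy of $Y$ is at least that of $\sqrt{\beta/v}\,X_v$, whose conditional density, at its realized value, is
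\[
\frac{e^{-Z^2/2}}{\sqrt{2\pi\beta}\,|\phi'(h)|\,\Pr(T|U)} .
\]
Subtracting the entropy of $Z'$ and averaging, we get
\[
j(v,\beta/v)\ge\tfrac12\E[\ln(\beta\phi'(h)^2);\,\phi'(h)\ne0]
+\tfrac12\E[Z^2-1;\,\phi'(h)\ne0]-H(T|U).
\]
The last two terms are bounded and do not involve $\beta$. They vanish as $v\to0$, because $h\to U$ and $T$ takes finitely many values. Together with (\ref{largebeta}) and (\ref{local}), this shows that
\[
\omega(v)=\sup_{0<v'\le v}\ \sup_{\beta\ge0}\,[\psi(\beta)-j(v',\beta/v')]
\]
is bounded and tends to $0$ with $v$.

Taking $\lambda=y/d$ in the definition of $R$ gives $R(v,d)\ge\psi(yv/d)-y/2-\omega(v)$. With (\ref{Lambda}) this proves (ii) for $y<a$. The case $y=a$ follows by continuity.

For (iii) put $w=e^{2\gamma(y)}$. By (\ref{jupper}), the supremum in $R(v,wv)=\sup_\beta[j(v,\beta/v)-\beta w/2]$ runs over a bounded set independent of $v$. By (\ref{local}) it tends to $\sup_\beta[\psi(\beta)-\beta w/2]$. Since $\psi$ is concave and $\psi'(\beta(y))=w/2$, this equals $\psi(\beta(y))-y/2=\Lambda(y)-y\gamma(y)$.

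For (iv), condition on $T$ and use the gaussian bound on each interval where $\phi'\ne0$. Concavity of the logarithm gives $j(1,\lambda)\le H(T)+\frac a2\ln(1+\lambda/a)$. Hence $R(1,d)\le H(T)+aG(\ln(1/d))$.
\end{proof}

The action is lower semicontinuous. By the growth of $G$ and Lemma~\ref{cost}(ii), a bound on it keeps $d_0,d_1,\dots,d_L$ successively away from zero. Optimal paths therefore exist.

\subsection{Bounds on the action}

\begin{lemma}\label{bounds}
Fix $s\in(0,1]$. The constants and error terms below do not depend on $L$, and $o(n)$ refers to $\epsilon\to0$.
\begin{itemize}
\item[(i)] Fix $0<y\le a$ and $0<\theta\le\frac12$, and let $\epsilon\le\theta$. Given a path, let $m$ be the last index with $d_m\ge\theta$, and put $y_*=y$. If there is no such index, put $m=0$ and $y_*=\min(y,\nu)$. Then
\[
\A\ge\frac{y_*}2\,n+(L-m)\,[\Lambda(y)-\omega(2\theta)]-C .
\]
\item[(ii)] $S_L(s)\le\frac a2n+C$ for all $L\ge1$ and all $\epsilon$.
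\item[(iii)] If $y>0$ and $D\le y<a$, then $S_L(s)\le\frac y2n+o(n)$ for all $L\ge n/(2|\gamma(y)|)+2$.
\item[(iv)] If $0<y<a$, $\gamma(y)\le0$, $t>0$ and $2t|\gamma(y)|<1$, then
\[
S_{\lfloor tn\rfloor}(s)\le n\Big[\frac\nu2+t\Lambda(y)+t(\nu-y)\gamma(y)\Big]+o(n).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{cost}(ii) to the steps $\ell>m$. By (\ref{dv}), all of them except possibly the first have $v_\ell\le2\theta$, and $\ln(v_\ell/d_\ell)\ge\ln(v_\ell/v_{\ell+1})$. The last term of the action is at least $\frac y2\ln(v_{L+1}/\epsilon)$. The logarithms telescope, and we obtain
\[
\A\ge\nu G\Big(\ln\frac s{d_0}\Big)+\frac y2\ln\frac{v_{m+1}}\epsilon+(L-m)[\Lambda(y)-\omega(2\theta)]-\omega(1).
\]
If $d_m\ge\theta$, then $v_{m+1}\ge\theta$ and the claim follows. Otherwise $m=0$, and the first two terms are at least
\[
\frac\nu2\ln\frac1{v_1}+\frac y2\ln\frac{v_1}\epsilon-C\ge\frac{\min(y,\nu)}2\,n-C .
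\]
The last step uses $v_1\le1$ when $y\le\nu$, and $v_1\ge\epsilon$ when $y>\nu$.

(ii) A path can wait at $d=1$ at no cost, since $G(\ln s)=0$ and $R(1,1)=0$. Wait until the last step, take $d_L=\epsilon$, and use Lemma~\ref{cost}(iv).

For the other two parts let $w=e^{2\gamma(y)}\le1$. Start from a value $d=o(1)$ and make $k=O(n)$ steps according to the rule $d_\ell=wv_\ell$. By (\ref{dv}), after $p$ steps the variance is at most $w^pd+(p+1)\epsilon$, which tends to $0$ uniformly. By Lemma~\ref{cost}(iii) these steps cost
\begin{equation}
k\,[\Lambda(y)-y\gamma(y)]+o(n).
\label{descent}
\end{equation}
If the path ends there and $w^kd\le\epsilon$, the last term of the action is $O(\ln n)$.

(iii) Here $\Lambda(y)\le0$, and hence $\gamma(y)<0$. Wait at $1$, jump to $d=1/n$ at a cost $O(\ln n)$, and finish with $k=\lceil n/(2|\gamma(y)|)\rceil$ steps as above. Then (\ref{descent}) is at most $\frac y2n+o(n)$.

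(iv) Take $k=\lfloor tn\rfloor$ and $d_0=\epsilon w^{-k}$, which tends to $0$. The first term of the action is at most $\frac\nu2(n+2k\gamma(y))$. Add (\ref{descent}).
\end{proof}

We also need two properties of $t_c$ when $\chi>1$. For $0<y<D$,
\begin{equation}
\frac{\Lambda(y)}{D-y}=\frac{\Lambda(D)}{D-y}-\frac1{D-y}\int_y^D\gamma(x)\,dx .
\label{ratio}
\end{equation}
This ratio increases with $y$ and is at least $-\gamma(y)$. It tends to $|\gamma(D)|$ as $y\to D$, because either $\Lambda(D)=0$ or $\gamma(D)=-\infty$. Comparing with (\ref{tc}), we find
\begin{equation}
t_c=\inf_{0<y<D}\frac{D-\min(y,\nu)}{2\Lambda(y)},\qquad t_c\ge\frac1{2|\gamma(D)|}.
\label{tcinf}
\end{equation}

\subsection{Survival of the information}

The next lemma converts a decrease of the action with depth into information about the stimulus.

\begin{lemma}\label{decrement}
For every $c_0>0$ there is $c_1>0$ such that, for all $L$ and all $\epsilon\le\frac12$,
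\[
S_L(1)-S_{L+1}(1)\ge c_0\quad\Longrightarrow\quad i_{L+1}\ge c_1 .
\]
\end{lemma}

\begin{proof}
Let $\lambda$ attain the minimum in (\ref{first}) for $s=1$. By (\ref{SL}),
\[
S_{L+1}(1)\ge V_L^*(\lambda)\ge V_L(1)-\lambda/2\ge S_L(1)-\lambda/2 ,
\]
so $\lambda\ge2c_0$. Using the same $\lambda$ in (\ref{first}) for $s=\sigma^2$, and arguing as for (\ref{split}), we get
\[
i_{L+1}\ge\I_1^1(\lambda)-\I_1^{\sigma^2}(\lambda)=\lim\frac1MI(\mu;\sqrt\lambda\,\xi^1+Z).
\]
The right side is nondecreasing in $\lambda$, so it suffices to bound it at $\lambda=2c_0$.

Let $\hat\mu=(J^1)^{T}(\sqrt\lambda\,\xi^1+Z)$. Gaussian integration by parts gives
\[
M^{-1}\E\,\mu\cdot\hat\mu\to\sqrt{\lambda(1-\epsilon)(1-\sigma^2)}\;\E\phi'(Z)\ne0 .
\]
The operator norm of $J^1$ has bounded moments, so $\E|\hat\mu|^2\le CM$. A suitable multiple of $\hat\mu$ therefore estimates $\mu$ with mean square error at most $(1-c)N$. Since $\mu$ is standard gaussian, the information is at least $-\frac N2\ln(1-c)$.
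\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $L=\lfloor tn\rfloor$. It suffices to treat this depth. When $\nu\ge D$, the assumption $0<t<t_c$ means that $D<a$, $\Lambda(D)=0$ and $2t|\gamma(D)|<1$. For $y$ slightly larger than $D$, and then $\theta$ small enough, we thus have
\begin{equation}
\frac y2+t\,[\Lambda(y)-\omega(2\theta)]>\frac D2,\qquad\Lambda(y)<0 .
\label{gap}
\end{equation}

\emph{The case $\nu>D$.} Take $y<\nu$ in (\ref{gap}). By Lemma~\ref{bounds}(i), there is $y'\in(D,a)$ such that $S_L(1)\ge(y'/2+c)\,n$ for small $\epsilon$. Fix $t'>\max(t,1/(2|\gamma(y')|))$ and let $L'=\lceil t'n\rceil$. By Lemma~\ref{bounds}(iii), $S_{L'}(1)\le y'n/2+o(n)$.

The action thus falls by an amount of order $n$ within $O(n)$ layers. Some $\ell\ge L$ must satisfy $S_\ell(1)-S_{\ell+1}(1)\ge c_0$, with $c_0>0$ independent of $\epsilon$. Lemma~\ref{decrement} and (\ref{sandwich}) give $\nu\underline I_L\ge i_{\ell+1}\ge c_1$.

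\emph{The case $\nu\le D$.} Here $t_c>0$ implies $\nu<a$. Let $y_0$ maximize $\Lambda$ on $[\nu,a]$. Then $y_0<a$ and $\gamma(y_0)\le0$, and either $y_0=\nu$ or $\gamma(y_0)=0$. By (\ref{tc}) and (\ref{ratio}), $2t_c|\gamma(y_0)|\le1$. Lemma~\ref{bounds}(iv) gives
\begin{equation}
S_L(1)\le n\,[\nu/2+t\Lambda(y_0)]+o(n).
\label{tracking}
\end{equation}
The bracket is less than $D/2$ if $\nu<D$, and equals $D/2$ if $\nu=D$.

Consider a path with $d_0\ge\theta$, and apply Lemma~\ref{bounds}(i). If $\nu<D$, take $y=D$: the action is at least $n[D/2-t\omega(2\theta)]-C$. If $\nu=D$, take $y$ as in (\ref{gap}): the action is at least $n(D/2+c)-C$. For any small fixed $\theta$, these bounds exceed (\ref{tracking}) once $\epsilon$ is small.

Hence an optimal path for $s=1$ has $d_0\to0$ as $\epsilon\to0$. Using the same path for $s=\sigma^2$, we obtain
\[
i_L\ge\nu\big[G(\ln(1/d_0))-G(\ln(\sigma^2/d_0))\big]\to\nu\Iin .
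\]
By (\ref{sandwich}), $\underline I_L\to\Iin$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(d)]
Remove the noise from the layers of the network, and keep a noise $\epsilon$ only in the auxiliary currents $h^{L+1}$ through which it is observed. Proposition~\ref{least} then holds with $v_\ell=d_{\ell-1}$ for $\ell\le L$, with $d$ in place of $v(d)$ in (\ref{bellman}), and with $v_{L+1}$ and $V_0$ unchanged. Of (\ref{sandwich}) we keep the first inequality, which is the one used above.

The relations (\ref{dv}) and $v_{L+1}\ge\epsilon$ still hold. The only further property used in Lemmas~\ref{bounds} and \ref{decrement} was $v_1\ge\epsilon$, for a path that stays below $\theta$ and for $y>\nu$. That combination does not occur in the proof of (a). So that proof gives $\underline I_L\ge c$ for $L\le tn$, where $0<t<t_c$ and $c$ is independent of $\epsilon$. Since $\underline I_L$ now does not depend on $\epsilon$, we let $\epsilon\to0$.
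\end{proof}

\subsection{Loss of the information}

Write $\A_m=\nu G(\ln(s/d_0))+\sum_{\ell=1}^mR(v_\ell,d_\ell)$ for the action spent up to layer $m$. We show that an optimal path that spends little over many layers forgets its starting point.

\begin{lemma}\label{forget}
Let $\chi>1$ and $A>0$. There are $C,c>0$, independent of $\epsilon\in(0,1)$, $L$ and $m$, with the following property. If an optimal path for $S_L(\sigma^2)$ has $\A_m\le A$ for some $m\le L$, then $i_L\le Ce^{-cm}$.
\end{lemma}

\begin{proof}
Since $i_L\le\nu\Iin$, we may assume $m\ge2$.

\emph{The path stays away from zero.} Choose $y$ with $\Lambda(y)>0$. The first term of the action bounds $d_0$ from below. So we can fix $\theta>0$, independent of $\epsilon$ and $L$, with $v_1\ge\theta$ and $\omega(\theta)\le\Lambda(y)$. For $1\le\ell\le m$ let $k\le\ell$ be the last index with $v_k\ge\theta$. Summing Lemma~\ref{cost}(ii) over the steps $k,\dots,\ell$ and using (\ref{dv}) gives
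\[
A\ge\frac y2\ln\frac\theta{d_\ell}-\omega(1).
\]
Hence $d_0,\dots,d_m\ge\theta'$ for a constant $\theta'>0$.

\emph{Comparison with the mean field map.} Let $\bar d_0=1$ and $\bar d_\ell=f(v(\bar d_{\ell-1}))$. For $\ell\le m$ set
\[
x_\ell=\big(\ln(\bar d_\ell/d_\ell)\big)_+\le\ln(1/\theta').
\]
By (\ref{hermite}) and $\chi>1$, the function $f$ is increasing, strictly concave and continuously differentiable, with $f(0)=0$. So there is $q\in(0,1)$ with $vf'(v)\le qf(v)$ on $[\theta',1]$. For $d\ge\theta'$, the derivative of $\ln f(v(d))$ with respect to $\ln d$ therefore lies in $[0,q]$. It follows that
\[
x_\ell\le qx_{\ell-1}+u_\ell,\qquad
u_\ell=\Big(\ln\frac{f(v_\ell)}{d_\ell}\Big)_+\le\frac{(f(v_\ell)-d_\ell)_+}{\theta'} .
\]
Use $(qx+u)^2\le qx^2+u^2/(1-q)$ and the lower bound in Lemma~\ref{cost}(i). This gives
\begin{equation}
x_\ell^2\le qx_{\ell-1}^2+C_1(\A_\ell-\A_{\ell-1}),\qquad1\le\ell\le m .
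\label{contract}
\end{equation}

\emph{Joining the two paths.} For $s=1$ use the path $\bar d_0,\dots,\bar d_{\ell-1},d_\ell,\dots,d_L$. By the upper bound in Lemma~\ref{cost}(i), it costs nothing before step $\ell$ and at most $G(x_\ell)\le x_\ell^2/4$ at that step. Afterwards it costs $S_L(\sigma^2)-\A_\ell$. Therefore
\begin{equation}
0\le i_L+\A_\ell\le x_\ell^2/4,\qquad1\le\ell\le m .
\label{splice}
\end{equation}

\emph{Exponential decay.} Let $Q_\ell=C_1(i_L+\A_\ell)-x_\ell^2$ and $C_2=\max(1,C_1/4)$. By (\ref{splice}), $|Q_\ell|\le C_2x_\ell^2\le C_3$. By (\ref{contract}), for $1\le\ell<m$,
\begin{equation}
Q_{\ell+1}-Q_\ell\ge(1-q)x_\ell^2\ge\zeta|Q_\ell|,\qquad\zeta=(1-q)/C_2\in(0,1).
\label{cone}
\end{equation}
If $Q_\ell\le0$, all earlier terms are nonpositive, and (\ref{cone}) gives $|Q_\ell|\le C_3(1-\zeta)^{\ell-1}$. If $Q_\ell>0$, all later terms are positive, and it gives $Q_\ell\le C_3(1+\zeta)^{-(m-\ell)}$. Taking $\ell=\lfloor m/2\rfloor$ in (\ref{splice}) and (\ref{cone}), we conclude that
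\[
4(1-q)\,i_L\le(1-q)x_\ell^2\le Q_{\ell+1}-Q_\ell\le Ce^{-cm}.\qedhere
\]
\end{proof}

The hypothesis of this lemma holds whenever an optimal path has $d_m\ge\theta$, with $m\ge1$ and $\theta$ fixed. Indeed, replacing $d_0,\dots,d_{m-1}$ by $1$ leaves the later terms of the action unchanged, so optimality gives
\begin{equation}
\A_m\le R(1,d_m)\le R(1,\theta).
\label{wait}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By (\ref{sandwich}) and $\overline I_L\le\Iin$, it suffices to bound $i_L$ for $L\ge tn$.

If $\chi<1$, then $t_c=1/\ln(1/\chi)$. By (\ref{SL}) and (\ref{slope}),
\[
i_L\le V_L(1)-V_L(0)\le\frac{\chi^L}{2\epsilon}=\frac12\chi^{L-t_cn}.
\]
If $\chi=1$, then $t_c=\infty$ and there is nothing to prove.

Let $\chi>1$. We have $S_L(\sigma^2)\le\frac D2n+o(n)$, uniformly in $L\ge tn$. This follows from Lemma~\ref{bounds}(ii) if $D=a$, and from Lemma~\ref{bounds}(iii) and (\ref{tcinf}) if $D<a$. By (\ref{tcinf}) we can also choose $y\in(0,D)$ and $\theta$ such that
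\[
t\,[\Lambda(y)-\omega(2\theta)]>\frac{D-\min(y,\nu)}2 .
\]
Apply Lemma~\ref{bounds}(i) to an optimal path. For small $\epsilon$ the two bounds force $L-m<tn$. Thus $m>L-tn\ge0$, and so $d_m\ge\theta$. By (\ref{wait}) and Lemma~\ref{forget}, $i_L\le Ce^{-c(L-tn)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Since $\Lambda(a)>0$, we have $\chi>1$. Fix $\theta\le\frac12$ with $\omega(2\theta)\le\Lambda(a)/2$.

Suppose $\epsilon\le\theta$. Apply Lemma~\ref{bounds}(i) with $y=a$ to an optimal path for $S_L(\sigma^2)$. Since $\nu\ge a$, we have $y_*=a$. Comparing with Lemma~\ref{bounds}(ii), the terms in $n$ cancel, and $L-m\le C$. For $L>C$ this implies $m\geq1$ and $d_m\ge\theta$. Then (\ref{wait}) and Lemma~\ref{forget} give $i_L\le Ce^{-cL}$.

If $\epsilon>\theta$, Lemma~\ref{bounds}(ii) bounds the whole action by a constant, and Lemma~\ref{forget} applies with $m=L$. In both cases (\ref{sandwich}) completes the proof.
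\end{proof}

\section{Explicit results}\label{sec:results}

\subsection{Threshold-linear units}

For $\phi(h)=g[h-b]^+$, the number $a=\Pr(Z>b)$ is the fraction of active units. From (H1), (\ref{spectrum}) and (\ref{volume}),
\begin{equation}
\chi=g^2a=\frac1{\E[(Z-b)^2|Z>b]},\qquad
\gamma(y)=\frac12\ln\Big[\chi\Big(1-\frac ya\Big)\Big],\qquad
\Lambda(a)=\frac a2\ln\frac\chi e .
\end{equation}
Given $Z>b$, the excess $x=Z-b$ has density proportional to $e^{-bx-x^2/2}$. Hence $\chi$ increases with $b$, and it equals $1$ at $b=0$. For $1<\chi<e$ put $\chi^*=e^{2\gamma(D)}$. The condition $\Lambda(D)=0$ becomes $\int_{\chi^*}^\chi\ln x\,dx=0$, that is
\begin{equation}
\chi^*(1-\ln\chi^*)=\chi(1-\ln\chi),\qquad0<\chi^*<1 .
\label{duality}
\end{equation}
Theorem~\ref{main} now takes the following form.

\begin{corollary}\label{threshold}
Consider the model of Sec.~\ref{sec:model} with threshold-linear units and $\nu\ge a$, which includes all networks with $M\le N$.
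\begin{itemize}
\item[(i)] If $\chi\le1$, then $t_c=1/\ln(1/\chi)$.
\item[(ii)] If $1<\chi<e$, then $t_c=1/\ln(1/\chi^*)$, with $\chi^*$ given by {\rm(\ref{duality})}.
\item[(iii)] If $\chi>e$, then $\overline I_L\le Ce^{-cL}$ uniformly in $\epsilon\in(0,1)$.
\end{itemize}
In cases {\rm(i)} and {\rm(ii)}, the network with $\epsilon=0$ satisfies $\inf_L\underline I_L>0$.
\end{corollary}

To leading order, a chaotic network in the range (ii) thus transmits the stimulus as far as the ordered network of gain $\chi^*$. Table~\ref{values} lists some values.

\begin{table}[h]
\begin{tabular}{c|cccccc}
\hline\hline
threshold $b$&$-0.5$&$0$&$0.4$&$1$&$1.28$&$1.385$\\
active fraction $a$&$0.69$&$0.50$&$0.34$&$0.16$&$0.10$&$0.083$\\
gain $\chi$&$0.66$&$1$&$1.37$&$2.11$&$2.54$&$e$\\
depth constant $t_c$&$2.45$&$\infty$&$2.54$&$0.64$&$0.31$&$0$\\
\hline\hline
\end{tabular}
\caption{Rounded values of the depth constant for threshold-linear units with $\nu\ge a$. The second column of values is the edge of chaos, and the last is the second transition.}
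\label{values}
\end{table}

Expansion removes the limit in (iii). If $\chi>e$ but $\nu<a$, so that the active units outnumber the input units, then $\nu<D=a$. By Theorem~\ref{main}(a) the transfer is then asymptotically lossless, as $\epsilon\to0$, up to any depth $tn$ with $t<t_c$.

\subsection{Discrete and continuous stimuli}

We return to the comparison made in \cite{DT}, keeping (\ref{input}) and changing the set of patterns. For discrete stimuli take $K=\lceil e^{NI'}\rceil$ equally likely, independent standard gaussian patterns, with $I'>\Iin$. For a continuous stimulus take the cosine tuning $\mu(\vartheta)=u\cos\vartheta+u'\sin\vartheta$, with $u,u'$ independent standard gaussian vectors. The patterns are known to the observer, and we average over them and over the weights. Let $\kappa_L$ be the mean Fisher information about $\vartheta$ in $\xi^L$, divided by that in $\eta$.

\begin{corollary}\label{stimuli}
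Under {\rm(H1)--(H3)}, all parts of Theorem~\ref{main} hold for the information per input unit about the $K$ discrete stimuli. They also hold for the lower and upper limits of $\kappa_L$, with $\Iin$ replaced by $1$. Parts {\rm(b)} and {\rm(c)} hold for the information per input unit about any set of stimuli whose patterns are independent of the weights and satisfy $\E(|\mu|-\sqrt N)^2=o(N)$.
\end{corollary}

\begin{proof}
Start with a general set of stimuli. The argument after (\ref{split}) shows that the second term there is still $MS_L(\sigma^2)+o(M)$. The first term is the entropy of $h^{L+1}$, up to a constant. It is unchanged if $\eta$ is rotated by a known, uniformly random orthogonal matrix, and it can only increase if that matrix is forgotten. The rotated input can be coupled to a standard gaussian vector with mean square distance $o(N)$. By (\ref{propagate}) and Lemma~\ref{standard}(i), the first term is at most $MS_L(1)+o(M)$. So the upper bound in (\ref{sandwich}) persists.

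For the $K$ discrete stimuli, let $\imath$ be the logarithm of $p(\eta|\mu)/p(\eta)$ in the gaussian model. It is a sum of $N$ independent terms of mean $\Iin$ and finite variance. By Jensen's inequality, as in the soft covering argument \cite{Wyner}, the relative entropy of the law of $\eta$ with respect to the standard gaussian has mean at most
\[
\E\ln(1+e^{\imath}/K)\le\ln2+\E(\imath-NI')_+=o(N).
\]
Talagrand's inequality \cite{Talagrand} provides a coupling with mean square distance at most twice this relative entropy. The first term of (\ref{split}) is therefore $MS_L(1)+o(M)$, and the lower bound in (\ref{sandwich}) persists as well. The same holds for the network used in the proof of (d).

For the angle, regard $I(\mu;\xi^L)$ in the gaussian model as a function $\Phi(\tau)$ of $\tau=1-\sigma^2$. At fixed $\vartheta$, the vectors $\mu$ and $d\mu/d\vartheta$ are independent and standard gaussian. Lemma~\ref{standard}(ii) thus gives $\kappa_L=2\sigma^2\Phi'(\tau)/N$. By convexity, for $0\le\tau_1<\tau<\tau_2<1$,
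\[
\frac{\Phi(\tau)-\Phi(\tau_1)}{\tau-\tau_1}\le\Phi'(\tau)\le\frac{\Phi(\tau_2)}{\tau_2-\tau}.
\]
Since $t_c$ does not depend on $\sigma$, the upper bound transfers (b) and (c). The lower bound with $\tau_1=0$ transfers the positivity in (a) and (d). In the lossless case $\Phi(\tau)/N$ tends to $-\frac12\ln(1-\tau)$ for every $\tau$. Letting $\tau_1\to\tau$ after the other limits, and using $\kappa_L\le1$, gives the limit $1$.
\end{proof}

\section{Discussion}

We have determined, to leading order for weak noise and in the limit of large width, how deep the information about a stimulus travels in a random layered network. One conclusion of Del Prete and Treves \cite{DT} extends to many layers: the discrete and continuous stimuli of Sec.~\ref{sec:results} are lost at the same depth. The threshold, however, acquires a role that a single stage does not show. Without sufficient expansion, there is a critical sparseness beyond which more reliable units cannot buy unbounded depth.

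The number $e$ has a simple interpretation. The Jacobian between the active units of two successive layers is close to a square gaussian matrix of size $aM$. The logarithm of its determinant is, to leading order, $\frac12aM\ln(\chi/e)$. For $1<\chi<e$ a layer stretches some directions but contracts volume, so the responses to different stimuli can become finely interleaved without overlapping. For $\chi>e$ it expands volume at constant activity, and must fold them onto each other. This picture is close to Ruelle's notion of folding entropy \cite{Ruelle}, and is not used in the proof. A strictly increasing transfer function never reaches this regime. For such a function $a=1$, and $\E\ln\phi'(Z)$ is the entropy of $\phi(Z)$ minus that of $Z$. This is at most zero, so $\Lambda(1)\le-\frac12$.

Replica calculations of the information relayed by threshold-linear units go back to \cite{Treves,ST}. Formulas for several layers were proposed in \cite{Manoel,Reeves,Gabrie}. For gaussian weights they were proved for one layer in \cite{BKMMZ}, for two in \cite{Gabrie}, and for any fixed number in \cite{CX}. Proposition~\ref{least} is a reformulation of the last result. What is added here is its solution at large depth. Tanner and Ughi \cite{TU} gave mean field lower bounds on the information between the input and a hidden layer. Matzberger and Prochno \cite{MP} determined the worst case error in recovering the input of an infinitely wide network with zero threshold, which corresponds to our point $\chi=1$. Both works concern the input activity itself. To our knowledge the depth (\ref{tc}) for a stimulus hidden by input noise, the relation (\ref{duality}) and the transition at $\chi=e$ have not been obtained before.

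The use of Lyapunov spectra to describe the flow of information is classical \cite{KY,Shaw,Farmer}, and it has been applied to recurrent networks \cite{EWA}. As $\nu\to0$ in the chaotic phase, our depth becomes $D\ln(1/\sqrt\epsilon)/\max\Lambda$. This has the form of the prediction horizon of Shaw and Farmer: a dimension, times the logarithm of the inverse resolution, divided by an entropy rate. For $\nu\ge D$ and $0<D<a$ the depth is set instead by a single contracting exponent, $\gamma(D)$.

The results have several limits. They concern information per unit, with the widths taken to infinity first. At finite width a positive threshold makes the overall level of activity unstable \cite{Price}, so a real network would need a gain control, which we have not modelled. Part (c) of Theorem~\ref{main} covers every positive noise level, but makes no claim for exactly zero noise read with infinite precision. At $\chi=e$ with $\nu\ge a$, we know only that the depth is $o(\ln(1/\epsilon))$. Finally, our observer knows the weights and has unlimited computing power. Whether a downstream circuit, or any efficient algorithm, can read the information that survives for $1<\chi<e$ remains open.

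\end{document}
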